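\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\allowdisplaybreaks

\begin{document}
\title{Rigidity of Time-Local Conditional Equilibria in $N$-Player Stochastic Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which entropy-regularized stochastic differential games have a time-local conditional equilibrium, that is, a joint action law whose full conditionals are the Gibbs responses computed with the opponents' actions frozen. For control-affine dynamics and compact actions we prove a Liouville theorem: if the rewards are bounded, or the controls are additive and the rewards Lipschitz, an equilibrium at even a single state is a product law. For linear dynamics this extends to subquadratic rewards with bounded Hessians and fails at quadratic growth. When each player controls the drift of its own Brownian motion, we classify, under own-state concavity, all games that satisfy the cross-partial compatibility condition everywhere. A player who reacts both to its own state and to an opponent must have a quadratic action cost on the whole line. Interacting players share a potential and an effective discount function, except for one family of pairs whose running couplings are in the ratio $3:1$. We also find all correlated equilibria of stationary games with one dissipative common state. They are Gaussian, and they occur for every drift in the class considered, linear or not.
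\end{abstract}

\section{Introduction}\label{sec:intro}

Entropy regularization turns the optimal action of a controlled diffusion into a Gibbs density built from the Hamiltonian \cite{WZZ20,JZ23}. Liu \cite{Liu26} used this to define a response model for $N$-player games. Each player solves its regularized control problem as if the opponents' current actions would persist, and so obtains an action density conditional on those actions. A \emph{time-local conditional equilibrium} is a joint law having these $N$ densities as its full conditionals. It exists when a cross-partial identity holds and the resulting potential is normalizable \cite[Thm.~8]{Liu26}.

This criterion is expressed through the solutions of $N$ nonlinear HJB equations, so it does not say which coefficients and rewards satisfy it. Two cases are worked out in \cite{Liu26}: decoupled players, for whom the equilibrium is a product, and a stationary linear-quadratic game at one ratio of the exploration weights. We ask what other cases there are. \emph{In which games can a time-local conditional equilibrium be correlated?} We consider drifts affine in the actions and uncontrolled noise. The direct term in the decomposition of \cite[Prop.~11]{Liu26} then vanishes, and all interaction comes from the frozen assessment.

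Neighboring theories would suggest many examples. The responses lie in one-parameter exponential families, and such conditionals are compatible when their natural parameters are the partial derivatives of one normalizable multi-affine potential \cite{Besag74,ArnoldStrauss91,ACS01}. In a static game every potential gives a Gibbs joint law \cite{Blume93,MondererShapley96}. For games with private states and distributed policies, Guo and Zhang \cite{GuoZhang23} show that potentials for the running and terminal rewards, of general nonlinear form, produce a dynamic potential. They also prove a rigidity result for linear-quadratic Markov potential games under a rank condition. None of these results addresses the constraint that arises here. The natural parameter is a derivative of an HJB solution, and the conditioning variable is a drift coefficient of the same equation.

That constraint is very restrictive. Our first result, Theorem~\ref{thm:liouville}, concerns a single point $(t,x)$. We continue the frozen problem to opponent actions outside the action set and show that the natural parameter is analytic in them and grows sublinearly. Compatibility makes it a polynomial, hence a constant. In particular, with compact actions and additive controls, the standing assumptions of \cite{Liu26} admit no correlated equilibrium at any point.

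Our second result, Theorem~\ref{thm:classification}, allows rewards of any polynomial growth in the model $dX^i=u^i\,dt+\sigma^i\,dW^i$. It gives necessary and sufficient conditions on the rewards for the cross-partial identity to hold everywhere. Linear-quadratic structure is a conclusion here. The only alternative for an interacting player is a reward linear in its own state, as in the tractable differential games of \cite{DFJ85}. As an application, a consensus game on a connected graph has an equilibrium at all states exactly when it is linear-quadratic and the graph is regular. Our third result, Theorem~\ref{thm:stationary}, solves the corresponding problem for stationary games with a scalar common state, the setting of the benchmark in \cite{Liu26}. It yields correlated equilibria with nonlinear state feedback.

Section~\ref{sec:prelim} collects two tools, and Section~\ref{sec:problem} sets up the game. Sections~\ref{sec:liouville}, \ref{sec:private} and~\ref{sec:stationary} prove the three results in turn. Examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:concluding} discusses scope. Appendix~\ref{app:exception} solves a functional identity needed for the classification.

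\section{Preliminaries}\label{sec:prelim}

There are $N\ge2$ players, and the action set $U\subset\R$ is a closed interval with nonempty interior. The symbols $\nabla$ and $\partial_j=\partial_{x^j}$ refer to the state. For $I\subset\{1,\dots,N\}$ we put $u^I=\prod_{j\in I}u^j$, and similarly for $x$. Linear combinations of these monomials are called \emph{multi-affine}. They are exactly the functions that are affine in each variable separately.

Let $\nu$ be a probability law with a positive density on $U$, and suppose that $\Lambda(z)=\log\int e^{zu}\nu(du)$ is finite on $\R$. The tilted law $\nu[z](du)=e^{zu-\Lambda(z)}\nu(du)$ has mean $m(z)=\Lambda'(z)$, which is real analytic and strictly increasing. Gaussian laws will be recognized as follows.

\begin{lemma}\label{lem:gauss}
Let $k\ne0$ and $(q_0,q_1)\ne(0,0)$. If $\theta\mapsto m(p+k\theta)(q_0+q_1\theta)$ agrees on a nondegenerate interval with a polynomial of degree at most two, then $\nu$ is Gaussian. In particular $U=\R$.
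\end{lemma}

\begin{proof}
By analyticity the identity holds on $\R$. If $q_1\neq0$, the polynomial vanishes at $-q_0/q_1$. In either case, division by $q_0+q_1\theta$ shows that $m$ is a polynomial of degree at most two. Being strictly increasing, it has degree one, so $\Lambda$ is quadratic.
\end{proof}

We also use the Bismut--Elworthy--Li formula \cite{ElworthyLi94,FT02}. Let $X$ be a diffusion in $\R^d$ on $[0,T]$ with continuous coefficients whose first two $x$-derivatives are bounded and continuous. Assume that its diffusion matrix $\sigma$ has a bounded inverse, and let $\ell$ be a Lipschitz constant of its drift. For $\beta\ge0$, set $P_{t,s}\phi(x)=e^{-\beta(s-t)}\E\phi(X^{t,x}_s)$. If $\phi$ is continuous with polynomial growth and $t<s$, then $P_{t,s}\phi$ has the jointly continuous gradient
\[
\nabla P_{t,s}\phi(x)=\frac{e^{-\beta(s-t)}}{s-t}\,
\E\Big[\phi(X_s^{t,x})\int_t^s\big(\sigma^{-1}(r,X_r^{t,x})\nabla X_r^{t,x}\big)^\intercal dW_r\Big].
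\]
The Cauchy--Schwarz inequality gives the first estimate below. The second, for $\phi\in C^1$, comes from differentiating the flow:
\begin{align}
|\nabla P_{t,s}\phi(x)|&\le Ce^{\ell(s-t)}(s-t)^{-1/2}\|\phi(X_s^{t,x})\|_{L^2},\label{eq:BEL}\\
|\nabla P_{t,s}\phi(x)|&\le Ce^{\ell(s-t)}\|\nabla\phi(X_s^{t,x})\|_{L^2}.\label{eq:flow}
\end{align}
Here $C$ depends only on $d$, $T$ and $\sigma$. For Lipschitz $\phi$, the last norm may be replaced by the Lipschitz constant.

\section{Problem Formulation}\label{sec:problem}

\subsection{Control-Affine Game and Frozen Responses}

The state takes values in $\R^d$ and satisfies
\begin{equation}\label{eq:state}
dX_s=\Big(b(s,X_s)+\sum_{j=1}^NB^j(s,X_s)u^j_s\Big)ds+\sigma(s,X_s)\,dW_s .
\end{equation}
Player $i$ has running reward $f^i(t,x,u^i)$, terminal reward $g^i(x)$, discount rate $\beta^i\ge0$ and exploration weight $\gamma^i>0$. We measure rewards in units of $\gamma^i$ by setting
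\[
F^i(t,x)=\log\int_Ue^{f^i(t,x,u)/\gamma^i}du,\qquad G^i=\frac{g^i}{\gamma^i},\qquad
\nu^i(du)=e^{f^i(t,x,u)/\gamma^i-F^i(t,x)}du .
\]
The function $\Lambda^i$ associated with $\nu^i$ is assumed finite, and we suppress the dependence of both on $(t,x)$. The reward is \emph{separable} if $\nu^i$ does not depend on $(t,x)$, that is, if $f^i$ is a state reward minus an action cost. In that case $\nu^i$ is Gaussian exactly when $U=\R$ and the cost is quadratic.

Freeze $u^{-i}$ in \eqref{eq:state}, and replace $u^i_s$ by the mean $\bar\pi_s$ of a progressively measurable density $\pi_s$. We require $\E\int_t^T(|\bar\pi_s|^n+\KL(\pi_s\|\nu^i))\,ds<\infty$ for all $n$. The regularized payoff divided by $\gamma^i$ is
\[
J^i(\pi)=\E\Big[\int_t^Te^{-\beta^i(s-t)}\big(F^i(s,X_s)-\KL(\pi_s\|\nu^i)\big)ds+e^{-\beta^i(T-t)}G^i(X_T)\Big].
\]
Let $w^i(t,x;u^{-i})=\sup_\pi J^i(\pi)$, so that $\gamma^iw^i$ is the continuation assessment of \cite{Liu26}. Its HJB equation is
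\begin{equation}\label{eq:HJB}
\partial_tw+\tfrac12\sigma\sigma^\intercal:\nabla^2w+\Big(b+\sum_{j\ne i}u^jB^j\Big)\cdot\nabla w
+\Lambda^i(B^i\cdot\nabla w)+F^i-\beta^iw=0,
\end{equation}
with $w(T)=G^i$. The Gibbs response is
\[
\pi^i_*(\cdot\mid u^{-i};t,x)=\nu^i[p^i],\qquad p^i(t,x,u^{-i}):=B^i(t,x)\cdot\nabla w^i(t,x;u^{-i}).
\]

Suppose that a $C^{1,2}$ function $\bar w$ leaves a residual $\mathcal R$ on the left of \eqref{eq:HJB}, and that $\bar w$, $\nabla\bar w$ and $\mathcal R$ have polynomial growth. It\^o's formula gives the verification identity
\begin{align}\label{eq:verify}
J^i(\pi)=\bar w(t,x)+\E\Big[&\int_t^Te^{-\beta^i(s-t)}\Big(\mathcal R(s,X_s)-\KL\big(\pi_s\,\big\|\,\nu^i[B^i\cdot\nabla\bar w]\big)\Big)ds\nonumber\\
&+e^{-\beta^i(T-t)}\big(G^i-\bar w(T)\big)(X_T)\Big].
\end{align}
Thus a solution of \eqref{eq:HJB} of this kind equals $w^i$ if its Gibbs feedback is admissible.

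\subsection{Time-Local Conditional Equilibrium}

Following \cite[Def.~6]{Liu26}, an \emph{equilibrium at $(t,x)$} is a positive density $\psi$ on $U^N$ whose full conditionals equal the responses $\pi^i_*$ almost everywhere. We call it \emph{correlated} if it is not a product; this has no connection with Aumann's notion. The following form of the existence criterion goes back to Besag \cite{Besag74}; see also \cite{ArnoldStrauss91}.

\begin{lemma}\label{lem:besag}
Fix $(t,x)$ and let each $p^i$ be continuous in $u^{-i}$. An equilibrium exists if and only if there is a multi-affine function $\Phi$ such that
\begin{equation}\label{eq:compat}
p^i=\partial_{u^i}\Phi\quad\text{on }U^N,\qquad i=1,\dots,N,
\end{equation}
and $e^\Phi$ is integrable under $\bigotimes_i\nu^i$. The equilibrium is then proportional to $e^\Phi\bigotimes_i\nu^i$.
\end{lemma}

\begin{proof}
Sufficiency is immediate. Given an equilibrium, let $\Phi$ be its log-density relative to $\bigotimes_i\nu^i$. For each $i$, the function $\Phi-u^ip^i$ agrees a.e.\ with a function of $u^{-i}$. Changing one coordinate at a time gives, for a.e.\ $(u,z)$,
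\[
\Phi(u)=\Phi(z)+\sum_i(u^i-z^i)\,p^i(u^1,\dots,u^{i-1},z^{i+1},\dots,z^N).
\]
Hence $\Phi$ has a continuous version. For that version $\Phi-u^ip^i$ is everywhere independent of $u^i$, so $\Phi$ is multi-affine and satisfies \eqref{eq:compat}.
\end{proof}

For smooth $p^i$, condition \eqref{eq:compat} is equivalent to the vanishing of the gaps $\Delta^{ij}=\partial_{u^j}p^i-\partial_{u^i}p^j$ of \cite{Liu26}. We call it the \emph{cross-partial condition}. When $U$ is compact, it is equivalent to the existence of an equilibrium.

\section{Rigidity Below Quadratic Growth}\label{sec:liouville}

In this section nothing is assumed about the regularity of the frozen values. We impose conditions on the data only.

\begin{assumption}\label{ass:liouville}
The set $U$ is compact. The data $b,\sigma,B^j,f^i,g^i$ are continuous and have continuous first derivatives in $(t,x)$. The matrix $\sigma$ is square. The functions $\sigma^{-1}$ and $B^j$, and the first two $x$-derivatives of $b,\sigma,B^j$, are bounded and continuous. In addition, one of the following holds.
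\begin{enumerate}
\item[(a)] All $f^i,g^i,\nabla f^i,\nabla g^i$ are bounded.
\item[(b)] The $B^j$ do not depend on $x$, and all $\nabla f^i,\nabla g^i$ are bounded.
\item[(c)] The drift is $b=Ax+b_0$, the coefficients $A,b_0,\sigma,B^j$ are constant, and the rewards are separable. All $\nabla F^i,\nabla G^i$ are Lipschitz in $x$ and $o(|x|)$ as $|x|\to\infty$, uniformly in $t$.
\end{enumerate}
\end{assumption}

For compact $U$ and state-independent $B^j$, case (b) follows from Assumptions~1 and~2 of \cite{Liu26}.

\subsection{Analytic Continuation in the Frozen Actions}

Fix $i$ and drop it from $F,G,\Lambda,w$. Let $U\subset[-R,R]$, so that $\Lambda(0)=0$ and $|\Lambda'|\le R$. Write $\theta$ for the frozen profile and $B_\theta=\sum_{j\ne i}\theta^jB^j$. The frozen control problem makes sense for every $\theta\in\R^{N-1}$, and we denote its value by $w^\theta$.

Let $P^\theta$ be the discounted transition operators for the drift $b+B_\theta$, and put
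\[
\cK^\theta\phi(t)=\int_t^T\nabla P^\theta_{t,s}\phi(s)\,ds,\qquad Z_0^\theta(t)=\nabla P^\theta_{t,T}G+\cK^\theta F(t).
\]
For $M\ge1$, $\varepsilon\in[0,1]$ and $\lambda\ge1$, define
\[
\omega(x)=M+\varepsilon(|x|+|\theta|),\qquad \|Z\|_\omega=\sup_{t,x}e^{-\lambda(T-t)}\frac{|Z(t,x)|}{\omega(x)} .
\]
We write $\|\cdot\|_1$ when $\omega\equiv1$. Since $\|X^{t,x}_s\|_{L^2}\le C(1+|x|+|\theta|)$, we have $\|\omega(X^{t,x}_s)\|_{L^2}\le C\omega(x)$. Therefore \eqref{eq:BEL} and \eqref{eq:flow} give
\begin{equation}\label{eq:Kbound}
\|\cK^\theta\phi\|_\omega\le C_\theta\lambda^{-1/2}\|\phi\|_\omega,\qquad
\|Z_0^\theta\|_\omega\le C_\theta\sup\frac{|\nabla F|+|\nabla G|}{\omega}.
\end{equation}
The constant $C_\theta$ does not depend on $M,\varepsilon,\lambda$. In cases (b) and (c) it does not depend on $\theta$ either, because $B_\theta$ does not change the Lipschitz constant of the drift.

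The next proof combines two standard methods: mild solutions of semilinear HJB equations \cite{FT02}, and analytic dependence of contractions on a parameter \cite[Sec.~3.4]{Henry81}.

\begin{proposition}\label{prop:analytic}
Under Assumption~\ref{ass:liouville}, $w^\theta$ is a classical solution of \eqref{eq:HJB}. For every $(t,x)$, the map $\theta\mapsto Z^\theta(t,x):=\nabla w^\theta(t,x)$ is real analytic on $\R^{N-1}$.
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} By \eqref{eq:Kbound} with $\lambda$ large, the equation
\begin{equation}\label{eq:mild}
Z=Z_0^\theta+\cK^\theta\big[\Lambda(B^i\cdot Z)\big]
\end{equation}
has a unique continuous solution of linear growth. It is bounded in cases (a) and (b), where we may take $\omega\equiv1$. The function
\[
\bar w(t)=P^\theta_{t,T}G+\int_t^TP^\theta_{t,s}\big[F+\Lambda(B^i\cdot Z)\big](s)\,ds
\]
has gradient $Z$ and solves a linear parabolic equation with a continuous source. Interior $W^{1,2}_p$ estimates make $Z$, and hence the source, locally H\"older continuous. Schauder estimates then give $\bar w\in C^{1,2}$ for $t<T$; see \cite[Ch.~IV]{LSU68}. The Gibbs feedback has a bounded, locally Lipschitz mean and relative entropy at most $2R|B^i\cdot Z|$, so it is admissible. By \eqref{eq:verify}, $\bar w=w^\theta$.

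\emph{Step 2: the fields $\cK^\theta[B^j\cdot Z^\theta]$ are bounded.} In cases (a) and (b) this follows from \eqref{eq:Kbound}. In case (c), $Z_0^\theta$ is Lipschitz in $x$, because $\nabla P^\theta_{t,s}\phi=e^{(s-t)A^\intercal}P^\theta_{t,s}\nabla\phi$. The shift $\mathcal S_h\phi(s,x)=\phi(s,x+e^{sA}h)$ commutes with $\cK^\theta$ and with $Z\mapsto\Lambda(B^i\cdot Z)$. For large $\lambda$, the Picard iterates $Z_n$ of \eqref{eq:mild} therefore satisfy
\[
\|\mathcal S_hZ_{n+1}-Z_{n+1}\|_1\le C|h|+\tfrac12\|\mathcal S_hZ_n-Z_n\|_1 .
\]
Thus $Z^\theta$ is Lipschitz in $x$, uniformly in $t$, and \eqref{eq:flow} gives the claim.

\emph{Step 3: analyticity.} Fix $\theta$ and write $Z=Z^\theta$. For real $\zeta$, apply It\^o's formula to $w^{\theta+\zeta}$ along the diffusion with drift $b+B_\theta$. It shows that $D=Z^{\theta+\zeta}-Z$ solves
\begin{equation}\label{eq:D}
D=\cK^\theta[B_\zeta\cdot Z]+\cK^\theta\big[B_\zeta\cdot D+\Lambda(B^i\cdot Z+B^i\cdot D)-\Lambda(B^i\cdot Z)\big].
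\end{equation}
By \eqref{eq:Kbound}, this equation has only one real continuous solution of linear growth.

If $|\operatorname{Im}z|<1/R$ and $u\in U$, then $\operatorname{Re}e^{zu}\ge\frac12|e^{zu}|$. Hence $\Lambda$ is holomorphic on this strip, with $|\Lambda'|\le2R$, for all $(t,x)$. Choose $\lambda$ large and then $\eta>0$ small. For complex $\zeta$ with $|\zeta|\le1$, the right side of \eqref{eq:D} is then defined and $\frac12$-Lipschitz on the ball $\|D\|_1\le\eta$ of continuous complex fields. By Step~2, its value at $D=0$ has norm $O(|\zeta|)$. It therefore preserves the ball when $|\zeta|$ is small.

At each $(t,x)$, the iterates started from $0$ are holomorphic in $\zeta$, by the Bismut--Elworthy--Li formula and Morera's theorem. They converge uniformly, so their limit is holomorphic. For real $\zeta$ the limit is real and bounded, and thus equals $Z^{\theta+\zeta}-Z$.
\end{proof}

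\subsection{Sublinear Growth and the Liouville Theorem}

A large frozen action changes the marginal value of the state by less than a linear amount.

\begin{proposition}\label{prop:growth}
Under Assumption~\ref{ass:liouville}, $|Z^\theta(t,x)|=o(|\theta|)$ as $|\theta|\to\infty$, for every $(t,x)$.
\end{proposition}

\begin{proof}
In cases (b) and (c), fix $\varepsilon\in(0,1]$ and choose $M$ with $|\nabla F|+|\nabla G|\le M+\varepsilon|x|$. By \eqref{eq:Kbound} and \eqref{eq:mild},
\[
|Z^\theta(t,x)|\le C\big(M+\varepsilon(|x|+|\theta|)\big),
\]
with $C$ independent of $M,\varepsilon,\theta$. Divide by $|\theta|$, let $|\theta|\to\infty$, and then let $\varepsilon\to0$.

In case (a), $|w^\theta|\le\|G\|_\infty+T\|F\|_\infty$. The upper bound holds because relative entropy is nonnegative, and the lower bound follows from the policy $\pi=\nu^i$. Let $|\theta|\ge1$, $\delta=1/|\theta|$ and $t'=\min(t+\delta,T)$. Then
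\[
Z^\theta(t)=\nabla P^\theta_{t,t'}w^\theta(t')+\int_t^{t'}\nabla P^\theta_{t,s}\big[F+\Lambda(B^i\cdot Z^\theta)\big](s)\,ds .
\]
The drift has Lipschitz constant $\ell\le C|\theta|$, so $e^{\ell\delta}\le C$. Bound the first term by \eqref{eq:BEL} if $t'<T$ and by \eqref{eq:flow} if $t'=T$. Bound the integral by \eqref{eq:BEL}. This gives
\[
\|Z^\theta\|_\infty\le C\delta^{-1/2}+C\delta^{1/2}\big(1+\|Z^\theta\|_\infty\big).
\]
The left side is finite, so $\|Z^\theta\|_\infty\le C|\theta|^{1/2}$ for large $|\theta|$.
\end{proof}

Together, the two propositions exclude any correlation.

\begin{theorem}\label{thm:liouville}
Let Assumption~\ref{ass:liouville} hold and fix any $(t,x)\in[0,T]\times\R^d$. An equilibrium exists at $(t,x)$ if and only if no response $\pi^i_*(\cdot\mid u^{-i};t,x)$ depends on $u^{-i}$. In particular, every equilibrium is a product law, whatever the exploration weights.
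\end{theorem}

\begin{proof}
If an equilibrium exists, Lemma~\ref{lem:besag} shows that $p^i(t,x,\theta)=B^i(t,x)\cdot Z^\theta(t,x)$ is a polynomial in $\theta$ on $U^{N-1}$. By Proposition~\ref{prop:analytic}, it equals the same polynomial on $\R^{N-1}$. By Proposition~\ref{prop:growth}, this polynomial is $o(|\theta|)$, hence constant. Conversely, responses that do not depend on the opponents are the full conditionals of their product.
\end{proof}

The growth condition in (c) is sharp. Take $dX^i=u^i\,ds+dW^i$ for $i=1,2$, with separable rewards, $\beta^i=0$, $F^i=0$ and $G^i=x^1x^2$. Formula \eqref{eq:explicit} below gives $\Phi=x^2u^1+x^1u^2+(T-t)u^1u^2$. This equilibrium is correlated for all $t<T$, and $\nabla G^i=O(|x|)$.

\begin{remark}
In case (b) with separable rewards, $U$ need not be compact. Continue $\Lambda$ by its tangent lines outside $[-L,L]$. Step~1 then produces the value of a problem in which the control adds a bounded drift $B^i(s)\alpha_s$ at a state-independent cost. Using one control from two initial states bounds its gradient independently of $L$ and $\theta$. For large $L$ the modification is therefore inactive. Step~3 uses $\Lambda$ only in a complex neighborhood of a compact interval, so the theorem still holds.
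\end{remark}

\section{Classification of Games with Private States}\label{sec:private}

We now allow faster growth and require the cross-partial condition at every state. The players are coupled through their rewards only.

\begin{assumption}\label{ass:private}
The state satisfies $dX^i_s=u^i_s\,ds+\sigma^i\,dW^i_s$ for $i=1,\dots,N$, with constants $\sigma^i>0$ and independent Brownian motions. The rewards are separable and independent of time. The functions $F^i,G^i,\Lambda^i$ are smooth and have polynomial growth. Each $w^i$ is smooth on $[0,T]\times\R^N\times U^{N-1}$ and solves \eqref{eq:HJB}.
\end{assumption}

Put $\tau=T-t$. Let $r_i$ be the variance of $\nu^i$ if $\nu^i$ is Gaussian, and let $r_i=0$ otherwise. Differentiating \eqref{eq:HJB} in $x^i$ shows that $p=p^i$ solves
\begin{equation}\label{eq:p}
\cD p=m(p)\,\partial_ip+\partial_iF^i,\qquad p|_{\tau=0}=\partial_iG^i,
\end{equation}
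where $m=(\Lambda^i)'$ and
\[
\cD=\partial_\tau-\tfrac12\sum_l(\sigma^l)^2\partial_l^2-\sum_{l\ne i}u^l\partial_l+\beta^i .
\]

\subsection{Structure of a Single Response}

Only two kinds of player will be possible.

\begin{definition}
Let $\cE_i$ be the span of the monomials $x^I$ with $i\notin I$, together with $x^i$ if $\nu^i$ is Gaussian. Player $i$ is \emph{polynomial} if $\partial_iF^i,\partial_iG^i\in\cE_i$. It is \emph{autonomous} if $\partial_iF^i$ and $\partial_iG^i$ depend on $x^i$ alone.
\end{definition}

\begin{proposition}\label{prop:structure}
Under Assumption~\ref{ass:private}, suppose that for some $\delta>0$, $p^i$ is multi-affine in $u^{-i}$ at all $(\tau,x)\in[0,\delta)\times\R^N$. Then player $i$ is autonomous or polynomial.
\end{proposition}

\begin{proof}
Drop the index $i$ from $p,r,\beta,\nu$. Set
\[
f=\partial_iF^i,\qquad q=\partial_ip,\qquad h=\partial_i^2p,\qquad k^j=\partial_{u^j}p\quad(j\ne i).
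\]
Each $k^j$ is independent of $u^j$ and vanishes at $\tau=0$.

\emph{Step 1: $k^j$ does not depend on $x^i$ or $x^j$.} As a function of $u^j$, $\cD p$ is a polynomial of degree at most two, with quadratic coefficient $-\partial_jk^j$.

If $\nu$ is Gaussian, $m$ is affine with slope $r$. The quadratic terms in \eqref{eq:p} then give the inviscid Burgers equation
\[
\partial_jk^j+rk^j\partial_ik^j=0
\]
on every $(x^i,x^j)$-plane. Its solution is constant along complete straight lines with direction $(rk^j,1)$. Lines carrying different values would cross, so $k^j$ is constant on the plane.

If $\nu$ is not Gaussian, Lemma~\ref{lem:gauss} applied to \eqref{eq:p} gives $q=\partial_ik^j=0$ wherever $k^j\ne0$. At those points \eqref{eq:p} also gives $\partial_jk^j=0$. Hence $(k^j)^2$, and by continuity $k^j$, is constant on each plane. In this case we have also shown that
\begin{equation}\label{eq:kq}
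k^jq\equiv0 .
\end{equation}

\emph{Step 2: a transport identity.} By Step~1, $q$ and $h$ do not depend on $u^{-i}$. Differentiate \eqref{eq:p} in $u^j$, using \eqref{eq:kq} in the non-Gaussian case. The result is
\begin{equation}\label{eq:V}
V_jp=\cD k^j,\qquad V_j:=\partial_j+rk^j\partial_i .
\end{equation}
The right side is independent of $(x^i,x^j)$, and $V_j$ commutes with $\partial_i$ and $\partial_j$. Thus $V_jq=V_jh=V_j\partial_jp=0$. In particular,
\begin{equation}\label{eq:second}
\partial_jq=-rk^jh,\qquad \partial_j^2p=r^2(k^j)^2h .
\end{equation}

Let $J$ be the set of $\tau\in(0,\delta)$ at which $h(\tau,\cdot)\not\equiv0$ if $\nu$ is Gaussian, and at which $q(\tau,\cdot)\not\equiv0$ otherwise. Either some sequence $\tau_n\downarrow0$ avoids $J$, or $J=(0,\delta)$ after decreasing $\delta$.

\emph{Step 3: in the first case the player is polynomial.} Fix $u^{-i}$. By \eqref{eq:second}, $p(\tau_n,\cdot)\in\cE_i$. This space is finite-dimensional, so it contains the pointwise limits $p(0,\cdot)=\partial_iG^i$ and $\partial_\tau p(0,\cdot)$. It is closed under differentiation and under $p\mapsto m(p)\partial_ip$. Equation \eqref{eq:p} at $\tau=0$ now gives $f\in\cE_i$.

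\emph{Step 4: in the second case the player is autonomous.} It suffices to show that all $k^j$ vanish. Then \eqref{eq:V} gives $\partial_jp=0$, and \eqref{eq:p} shows that $f$ and $\partial_iG^i$ depend only on $x^i$.

Suppose first that $\nu$ is not Gaussian. By \eqref{eq:second}, $q=q(\tau,x^i)$, and for each $\tau\in J$ it is nonzero at some $x^i$. Since $k^j$ does not depend on $x^i$, \eqref{eq:kq} gives $k^j=0$.

Now let $\nu$ be Gaussian. We first show that $k^j$ depends on $\tau$ alone. On the open set $O=\{(\tau,x):h\ne0\}$, \eqref{eq:second} shows that $k^j$ is independent of $u^{-i}$. For $l\ne i,j$, differentiating \eqref{eq:V} in $u^l$ therefore gives $\partial_jk^l=-\partial_lk^j$ on $O$. On the other hand,
\[
0=[V_j,V_l]q=r(\partial_jk^l-\partial_lk^j)h .
\]
Hence $\nabla k^j=0$ on $O$. The integral curves of $V_j$ are complete lines along which $h$ is constant, $x^j$ moves at unit speed, and only $x^i$ and $x^j$ change. Following these lines for each $j$ in turn shows that, for every $\tau\in J$ and every $x^{-i}$, some $x^i$ satisfies $(\tau,x)\in O$. As $k^j$ does not depend on $x^i$, its derivatives in $x$ and $u^{-i}$ vanish everywhere.

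Fix $j$ and write $k=k^j(\tau)$, $V=V_j$ and $c=k'+\beta k$. Then $Vp=c$ and $Vq=0$, so
\[
V\cD p=c'+\beta c-rk'q,\qquad V\big(m(p)q\big)=rcq .
\]
Applying $V$ to \eqref{eq:p} gives
\begin{equation}\label{eq:Vf}
Vf=c'+\beta c-r(2k'+\beta k)q .
\end{equation}
A second application gives $\partial_j^2f+2rk\,\partial_i\partial_jf+r^2k^2\partial_i^2f=0$.

Suppose $k\not\equiv0$. Since $k(0)=0$, it takes infinitely many values. As $f$ does not depend on $\tau$, we get $\partial_i\partial_jf=\partial_i^2f=0$. Differentiating \eqref{eq:Vf} in $x^i$ now gives $(2k'+\beta k)h=0$. Thus $2k'+\beta k=0$ on $J=(0,\delta)$, and $k(0)=0$ forces $k\equiv0$, a contradiction.
\end{proof}

\subsection{Matching the Responses}

For a polynomial player write
\[
\partial_iF^i=-a_ix^i+\phi^i,\quad \phi^i=\sum_{S\ni i}F^i_S\,x^{S\setminus\{i\}},\qquad
\partial_iG^i=-e_ix^i+\chi^i,\quad \chi^i=\sum_{S\ni i}G^i_S\,x^{S\setminus\{i\}} .
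\]
Here $a_i=e_i=0$ unless $\nu^i$ is Gaussian. For an autonomous player set $F^i_S=G^i_S=0$ whenever $|S|\ge2$. The \emph{effective discount function} of a polynomial player is the solution of
\begin{equation}\label{eq:y}
y_i''=\beta^iy_i'+r_ia_iy_i,\qquad y_i(0)=1,\qquad y_i'(0)=\beta^i+r_ie_i .
\end{equation}
It equals $e^{\beta^i\tau}$ when $a_i=e_i=0$. In general it also accounts for the mean reversion created by the player's own feedback. These data decide compatibility.

\begin{theorem}\label{thm:classification}
Let Assumption~\ref{ass:private} hold. Whenever $\nu^i$ is Gaussian, suppose that $F^i$ and $G^i$ are concave in $x^i$. The following are equivalent.
\begin{enumerate}
\item The cross-partial condition holds on $(T-\delta,T]\times\R^N$ for some $\delta>0$.
\item The cross-partial condition holds on $[0,T]\times\R^N$.
\item Every player is autonomous or polynomial, and each set $S$ of at least two players satisfies one of the following:
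\begin{enumerate}
\item[(i)] $F^i_S=G^i_S=0$ for all $i\in S$;
\item[(ii)] all members of $S$ are polynomial and have the same triple $(F^i_S,G^i_S,y_i)$;
\item[(iii)] $S$ consists of two polynomial players, who can be labeled $i,j$ so that, for some $z>0$ and $\kappa\ne0$,
\[
y_i=1+z\tau,\quad y_j=1,\qquad G^i_S=G^j_S=\kappa,\qquad F^i_S=3z\kappa,\quad F^j_S=z\kappa .
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:structure}, each of the three statements implies that every player is autonomous or polynomial. We assume this and compute the responses. For an autonomous player, the payoff is the sum of a functional of $X^i$ and its control and a functional of the uncontrolled process $X^{-i}$. Hence $p^i$ depends only on $(\tau,x^i)$.

For a polynomial player, $a_i,e_i\ge0$, so $y_i\ge1$. Put $q_i=(\beta^i-y_i'/y_i)/r_i$ if $r_i>0$, and $q_i=0$ otherwise. Then $q_i'=r_iq_i^2-\beta^iq_i-a_i$ and $q_i(0)=-e_i$. Each $\partial_l^2$ annihilates multi-affine functions, so substitution shows that
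\begin{equation}\label{eq:explicit}
\bar p=q_i(\tau)x^i+\frac1{y_i(\tau)}\Big[\chi^i(x+\tau u)+\int_0^\tau y_i(s)\big(\phi^i(x+(\tau-s)u)+m(0)q_i(s)\big)ds\Big]
\end{equation}
solves \eqref{eq:p}. Let $\bar w$ be its primitive in $x^i$ that vanishes at $x^i=0$. The residual $\mathcal R$ and the terminal discrepancy in \eqref{eq:verify} are independent of $x^i$. Their contribution therefore depends on neither $x^i$ nor the control. The feedback $\nu^i[\bar p]$ is admissible, since its mean is affine in $x^i$ with slope $r_iq_i(\tau)$ and has polynomial growth. Thus $w^i-\bar w$ is independent of $x^i$, and $p^i=\bar p$.

For $i\in I$ and $|I|\ge2$, the coefficient of $u^{I\setminus\{i\}}$ in $p^i$ is $\sum_{S\supset I}K^i_{S,|I|-1}(\tau)\,x^{S\setminus I}$, where
\[
K^i_{S,n}(\tau)=\frac1{y_i(\tau)}\Big[G^i_S\tau^n+F^i_S\int_0^\tau y_i(s)(\tau-s)^nds\Big].
\]
For autonomous players we set $K^i_{S,n}=0$. Condition \eqref{eq:compat} says that this coefficient is the same for all $i\in I$. It therefore holds at all $x$ if and only if
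\begin{equation}\label{eq:match}
K^i_{S,n}(\tau)\ \text{is independent of }i\in S,\qquad\text{for all }S\text{ and }1\le n<|S| .
\end{equation}
These functions are analytic on $[0,\infty)$, so (1) and (2) are equivalent.

Cases (i) and (ii) plainly satisfy \eqref{eq:match}. In case (iii), both functions $K_{S,1}$ equal $\kappa\tau(1+z\tau/2)$. Thus (3) implies (2).

Conversely, assume \eqref{eq:match} and expand
\[
K^i_{S,n}=G^i_S\tau^n+\Big(\frac{F^i_S}{n+1}-G^i_Sy_i'(0)\Big)\tau^{n+1}+O(\tau^{n+2}).
\]
If $(F^i_S,G^i_S)$ vanishes for one member of $S$, it vanishes for all, which is (i). Otherwise all members are polynomial, and $G^i_S=G_S$ is common to them. If $G_S=0$, the expansion with $n=1$ shows that $F^i_S$ is common too. If $|S|\ge3$, the same follows by comparing $n=1$ and $n=2$.

Suppose that $F^i_S=F_S$ is common. For $i,j\in S$, the difference $\varrho=y_i-y_j$ satisfies
\[
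K_{S,1}(\tau)\varrho(\tau)=F_S\int_0^\tau(\tau-s)\varrho(s)\,ds .
\]
If $\varrho\not\equiv0$, it vanishes at $0$ to some finite order $l\ge1$. When $G_S\ne0$, the left side has order $l+1$ and the right side has order at least $l+2$. When $G_S=0$, the leading terms give $(l+1)(l+2)=2$. Both are impossible, so (ii) holds.

There remains the case $S=\{i,j\}$ with $G_S\ne0$ and $F^i_S\ne F^j_S$. Lemma~\ref{lem:exception} in the appendix, with $\mu=F_S/G_S$ for each player, gives (iii).
\end{proof}

Under these conditions, an equilibrium exists at $(t,x)$ exactly when $e^\Phi$ is integrable, and \eqref{eq:explicit} gives all interaction terms of $\Phi$. If no pair of type (iii) occurs, the fields $(\partial_iF^i)_i$ and $(\partial_iG^i)_i$ are gradients, so the rewards have a potential with weights $\gamma^i$. For bounded actions the result takes a simpler form.

\begin{corollary}\label{cor:compact}
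Let Assumption~\ref{ass:private} hold with $U$ compact. An equilibrium exists at every $(t,x)$ if and only if the following two conditions hold.
\begin{enumerate}
\item For each nonautonomous player, $\partial_iF^i$ and $\partial_iG^i$ are multi-affine functions of $x^{-i}$ alone.
\item The members of each set $S$ with $|S|\ge2$ share the pair $(F^i_S,G^i_S)$, and they share the discount rate if this pair is nonzero.
\end{enumerate}
In that case, the response of a nonautonomous player does not depend on its own state.
\end{corollary}

\begin{proof}
No $\nu^i$ is Gaussian. Polynomial players thus have $q_i=0$ and $y_i=e^{\beta^i\tau}$, which excludes (iii). Integrability is automatic.
\end{proof}

\begin{remark}
Decoupled dynamics alone do not give an equilibrium. For $N=2$, $\beta^i=0$, $G^1=x^1x^2$ and $G^2=F^1=F^2=0$, formula \eqref{eq:explicit} gives $\Delta^{12}=T-t$. Theorem~12 of \cite{Liu26} should therefore be read with rewards that depend only on the player's own state, which is the case its proof treats.
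\end{remark}

\section{Stationary Discounted Games with a Common State}\label{sec:stationary}

Finally, let all players act on one scalar state over an infinite horizon:
\[
dX_s=\Big(b(X_s)+\sum_jB^ju^j_s\Big)ds+\sigma\,dW_s .
\]
A control is now admissible if $\E\int_0^\infty e^{-\beta^is}(\bar\pi_s^2+\KL(\pi_s\|\nu^i))\,ds<\infty$. The frozen value depends on $u^{-i}$ only through $\theta=\sum_{j\ne i}B^ju^j$. With primes denoting $x$-derivatives, its HJB equation is
\begin{equation}\label{eq:statHJB}
\beta^iw=\tfrac12\sigma^2w''+(b+\theta)w'+\Lambda^i(B^iw')+F^i .
\end{equation}

\begin{assumption}\label{ass:stationary}
The constants $\sigma$ and $\beta^i$ are positive, and the constants $B^j$ are nonzero. The drift $b$ is smooth, $b'$ is bounded, and $xb(x)$ is bounded above. The rewards are separable, and each $F^i=F^i(x)$ is smooth and bounded above. Each $w^i$ is smooth in $(x,\theta)$ and solves \eqref{eq:statHJB}.
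\end{assumption}

The action costs are again forced to be quadratic. The drift, however, remains free and determines the state rewards up to finitely many constants.

\begin{theorem}\label{thm:stationary}
Under Assumption~\ref{ass:stationary}, the following are equivalent.
\begin{enumerate}
\item An equilibrium exists at every $x$, and it is correlated at some $x$.
\item Every $\nu^i$ is Gaussian, with some variance $r_i$. With $\rho_i=r_i(B^i)^2$, there are constants $k\in(-1/\max_i\rho_i,0)$ and $\eta_i,C_i\in\R$ such that
\begin{align}
F^i(x)&=\beta^i\int_0^xQ^i-\tfrac12\sigma^2(Q^i)'-bQ^i-\Lambda^i(B^iQ^i)+C_i,\label{eq:Fstat}\\
Q^i(x)&=\frac{k}{1+\rho_ik}\big(\beta^ix-b(x)\big)+\eta_i .\label{eq:Qstat}
\end{align}
\end{enumerate}
The equilibrium is then the Gaussian law given by
\[
\Phi=\sum_iB^iQ^i(x)u^i+k\sum_{i<j}B^iB^ju^iu^j .
\]
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$. By Lemma~\ref{lem:besag}, $(w^i)'=Q^i(x)+k_i(x)\theta$ for some smooth $Q^i$ and $k_i$. Since $\Delta^{ij}=B^iB^j(k_i-k_j)$, all $k_i$ equal one function $k$, which is not identically zero. Drop the index $i$ and differentiate \eqref{eq:statHJB} in $x$:
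\begin{align}\label{eq:statdiff}
\beta(Q+k\theta)={}&\tfrac12\sigma^2(Q''+k''\theta)+\big((b+\theta)(Q+k\theta)\big)'+F'\nonumber\\
&+B\,m\big(B(Q+k\theta)\big)(Q'+k'\theta).
\end{align}
Note that $b'\not\equiv\beta$, because $xb(x)$ is bounded above.

Suppose that $\nu$ is not Gaussian. Lemma~\ref{lem:gauss} gives $Q'=k'=0$ wherever $k\ne0$. Hence $k$ is a nonzero constant and $Q'\equiv0$. The terms linear in $\theta$ then give $b'\equiv\beta$, a contradiction.

So $\nu$ is Gaussian and $U=\R$. The quadratic terms in \eqref{eq:statdiff} give $(1+\rho k)k'=0$, so $k$ is a nonzero constant. The linear terms give
\[
(1+\rho k)Q'=k(\beta-b').
\]
Thus $1+\rho k\ne0$ and \eqref{eq:Qstat} holds. Equation \eqref{eq:statHJB} at $\theta=0$ is \eqref{eq:Fstat}. Finally, $w\le\sup F/\beta$, whereas $\int_0^x(\beta s-b(s))\,ds\ge\beta x^2/2-C(1+|x|)$. Hence $k/(1+\rho k)<0$, which means $-1/\rho<k<0$.

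$(2)\Rightarrow(1)$. Substitute $\bar w=\int_0^xQ+k\theta x+c(\theta)$ in \eqref{eq:statHJB}. By \eqref{eq:Fstat} and \eqref{eq:Qstat}, all terms that depend on $x$ cancel, and a suitable $c(\theta)$ makes $\bar w$ a solution. Both $\bar w$ and $F$ have at most quadratic growth.

For an admissible control, the upper bound on $xb(x)$ and Young's inequality give
\[
\frac d{ds}\E X_s^2\le\frac\beta2\E X_s^2+C\big(1+\E\bar\pi_s^2\big).
\]
Thus $\int_0^\infty e^{-\beta s}\E X_s^2\,ds<\infty$, and $e^{-\beta T}\E|\bar w(X_T)|\to0$ along a sequence of horizons. Under the Gibbs feedback, the drift is $(b(x)+\rho k\beta x)/(1+\rho k)$ plus a constant. It is Lipschitz, and its product with $x$ is bounded above, so this feedback is admissible. Apply \eqref{eq:verify} with terminal reward $\bar w$ and let the horizon tend to infinity. This gives $w=\bar w$, so \eqref{eq:compat} holds with the stated $\Phi$.

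In the variables $\xi^i=B^iu^i$, the precision form of $e^\Phi\bigotimes_i\nu^i$ is
\[
\sum_i\big(\rho_i^{-1}+k\big)(\xi^i)^2-k\Big(\sum_i\xi^i\Big)^2 .
\]
It is positive definite and not diagonal, so the equilibrium exists and is correlated.
\end{proof}

For any $b$ in Assumption~\ref{ass:stationary} and any constants as in (2), the function \eqref{eq:Fstat} is bounded above. Indeed, $\int_0^xQ^i\le-cx^2+C(1+|x|)$ for some $c>0$, and each other term is at most $C(1+|x|)$. Every such drift therefore occurs in a game with a correlated equilibrium.

\section{Examples}\label{sec:examples}

\subsection{Consensus on a Graph}

Place the players at the vertices of a connected graph, and give them a common $\nu$ and $\beta$. Let
\[
G^i=0,\qquad F^i(x)=-\sum_{j\sim i}\varphi(x^i-x^j),
\]
where $\varphi$ is even, convex and nonconstant. These rewards have a potential for every graph and every such $\varphi$, yet an equilibrium seldom exists.

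\begin{corollary}
Under Assumption~\ref{ass:private}, the consensus game has an equilibrium at every $(t,x)$ if and only if $\varphi$ is quadratic, $\nu$ is Gaussian, and the graph is regular.
\end{corollary}

\begin{proof}
No player is autonomous. If an equilibrium exists everywhere, Proposition~\ref{prop:structure} gives $\varphi''\equiv\kappa>0$. Then $a_i=\kappa d_i>0$, where $d_i$ is the degree of $i$, so $\nu$ is Gaussian. Since $G^i=0$, every edge falls under case (ii) of Theorem~\ref{thm:classification}. As $y_i''(0)=\beta^2+r\kappa d_i$, neighbors have equal degrees.

Conversely, let the three conditions hold with degree $D$. The cross-partial condition holds by Theorem~\ref{thm:classification}. On each edge the interaction coefficient is $K=\kappa Y/y$, where $Y(\tau)=\int_0^\tau(\tau-s)y(s)\,ds$. Equation \eqref{eq:y} gives $y\ge1+r\kappa DY$, so $DK<1/r$. The precision matrix has diagonal entries $1/r$ and $D$ entries $-K$ in each row, so it is positive definite.
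\end{proof}

\subsection{An Equilibrium Without a Reward Potential}

Take two players with private states, $\nu^i=\mathcal N(0,1)$ and $\beta^i=0$. For $\kappa\neq0$, let
\[
F^1=3\kappa x^1x^2,\qquad G^1=\kappa x^1x^2-\tfrac12(x^1)^2,\qquad F^2=G^2=\kappa x^1x^2 .
\]
This is case (iii) with $z=1$. An equilibrium exists at all $(t,x)$ exactly when $|\kappa|T(1+T/2)<1$. The running couplings are in the ratio $3:1$, while the terminal couplings are equal. No choice of player weights therefore gives potentials for both rewards.

\subsection{A Nonlinear Stationary Game}

For linear $b$, Theorem~\ref{thm:stationary} returns linear-quadratic games. The requirement that $k$ be common to the players is then the condition on $\gamma^2/\gamma^1$ found in \cite[Sec.~8]{Liu26}.

For a nonlinear example, take any $N$, with $B^i=\beta^i=1$, $\sigma^2=2$, $\nu^i=\mathcal N(0,1)$ and $b(x)=-\tanh x$. The choice $k=-\frac12$, $\eta_i=0$ gives, up to a constant,
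\[
F^i(x)=-x^2-2x\tanh x-\log\cosh x-\tfrac52\tanh^2x .
\]
The responses are $\mathcal N\big(-x-\tanh x-\frac12\sum_{j\ne i}u^j,\,1\big)$. At every state they are the full conditionals of a correlated Gaussian law.

\section{Concluding Remarks}\label{sec:concluding}

In a control-affine game, compatibility requires the marginal value of each player's action to be affine in every frozen opponent action. Under the growth conditions of Section~\ref{sec:liouville}, this happens only when that marginal value ignores the opponents. With faster growth, the two classifications leave only explicit families of interacting players. Linear-quadratic examples are therefore not representative of the model. For bounded or Lipschitz rewards as in Theorem~\ref{thm:liouville}, interacting responses can be realized jointly only in an approximate sense, such as that of \cite[Thm.~16]{Liu26}.

Our results concern exact compatibility and give no lower bound on the gap $\Delta^{ij}$. They do not cover controlled volatility, or drifts containing products of different players' actions, where correlation can be built directly into the Hamiltonian. The two classifications also assume smooth frozen values and the stated dynamics. We do not have a classification for general multidimensional dynamics with quadratically growing rewards.

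\appendix
\section{The Exceptional Pair}\label{app:exception}

The following lemma completes the proof of Theorem~\ref{thm:classification}.

\begin{lemma}\label{lem:exception}
For $l=1,2$, let $y_l''=\beta_ly_l'+\lambda_ly_l$ with $\beta_l,\lambda_l\ge0$, $y_l(0)=1$ and $y_l'(0)\ge\beta_l$. Put $Y_l(\tau)=\int_0^\tau(\tau-s)y_l(s)\,ds$. Suppose that $\mu_1\ne\mu_2$ and that $K=(\tau+\mu_lY_l)/y_l$ is the same function on $[0,\infty)$ for $l=1,2$. Then, up to exchanging the indices, there is $z>0$ with $y_1=1+z\tau$, $y_2=1$, $\mu_1=3z$ and $\mu_2=z$.
\end{lemma}

\begin{proof}
Consider one index. If $\beta=\lambda=0$, then $y$ is affine and $K$ is rational. Otherwise the characteristic roots satisfy $a>0\ge b$ and $a+b=\beta$. Then $y=Ae^{a\tau}+Be^{b\tau}$ with $A=(y'(0)-b)/(a-b)>0$. Integration gives
\[
K=\frac\mu{a^2}+\frac{P(\tau)+Ce^{b\tau}}{y(\tau)},
\]
where $P$ is a polynomial and $C$ is a constant, as follows.
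\begin{itemize}
\item If $b<0$, then $C=\mu B(b^{-2}-a^{-2})$ and $P(0)=-\mu(Aa^{-2}+Bb^{-2})$.
\item If $b=0$, then $C=0$ and the coefficient of $\tau^2$ in $P$ is $\mu B/2$.
\end{itemize}
Since $K'(0)=1$, the difference $K-\mu/a^2$ is not identically zero. It decays exponentially, so $K$ is not rational. Thus both indices are of the affine kind, or both are of the exponential kind.

Suppose that both are exponential. Then $\mu_1/a_1^2=\mu_2/a_2^2$. Hence neither $\mu_l$ is zero, and we may assume $a_1>a_2$. Moreover,
\[
(P_1+C_1e^{b_1\tau})\,y_2=(P_2+C_2e^{b_2\tau})\,y_1 .
\]
Distinct exponentials are linearly independent over the polynomials. The exponent $a_1$ gives $P_2=0$, so $C_2\ne0$, $b_2<0$ and $B_2\ne0$. With $c=a_2-b_2$, the identity becomes
\[
(P_1+C_1e^{b_1\tau})(A_2e^{c\tau}+B_2)=C_2\big(A_1e^{a_1\tau}+B_1e^{b_1\tau}\big).
\]

If $P_1=0$, then $C_1\ne0$ and $b_1<0$. Comparing terms gives $a_1-b_1=a_2-b_2$ and $B_1/A_1=B_2/A_2$. Since $P_l(0)=0$, we also have $B_l/A_l=-b_l^2/a_l^2$. Thus $b_1/a_1=b_2/a_2$, and so $a_1=a_2$, a contradiction.

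If $P_1\ne0$, the largest exponent shows that $c=a_1$ and that $P_1$ is constant. The left side then contains the nonzero constant term $P_1B_2$. When $b_1=0$, we have $B_1=C_1=0$, so no other constant term occurs. When $b_1<0$, another constant term requires $b_1=-c=-a_1$ and $C_1\ne0$. But $b_1=-a_1$ gives $C_1=0$. This case is also impossible.

Hence $y_l=1+z_l\tau$ with $z_l\ge0$, and
\[
\Big(1+\frac{\mu_1\tau}2+\frac{\mu_1z_1\tau^2}6\Big)(1+z_2\tau)=\Big(1+\frac{\mu_2\tau}2+\frac{\mu_2z_2\tau^2}6\Big)(1+z_1\tau).
\]
The cubic terms give $z_1z_2=0$; say $z_2=0$. The linear terms give $\mu_1=\mu_2+2z_1$, so $z_1>0$. The quadratic terms give $\mu_1=3\mu_2$, and therefore $\mu_2=z_1$.
\end{proof}

\end{document}
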